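# Sharp Competitive Ratios for Balanced Descent, With and Without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smoothed online optimization with a squared Euclidean switching cost. For $m$-strongly convex costs, Goel and Wierman showed that Online Balanced Descent (OBD) is $3+O(1/m)$-competitive, while the best known lower bound for OBD is $\Omega(m^{-2/3})$. We determine the ratio of OBD exactly, for every $m$ and every balance parameter. With the best parameter it is $(4/3+o(1))m^{-2/3}$ as $m\to0$.

We then give an adaptive version of OBD for costs that need not be convex. Suppose the costs have $m$-quadratic growth and lie within a factor $\Lambda$ of quasiconvex functions. If $\Lambda=o(m^{-1/4})$, the new algorithm has ratio $(1+o(1))m^{-1/2}$, which is optimal even for strongly convex costs. In general its ratio is $O(\min\{m^{-1/2}+\Lambda^{2/3}m^{-1/3},\,m^{-1}\})$ for $m\le 1$, and we prove a matching lower bound on the dimension-free ratio of deterministic algorithms. We give applications to regression and LQR control.

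## 1 Introduction

This paper is about *smoothed online convex optimization* (SOCO) and its extension to non-convex costs. In round $t$ a learner sees a function $f_t$ and chooses a point $x_t\in\mathbb R^d$. It is charged a *hitting cost* $f_t(x_t)$ and a *switching cost* $\frac12\|x_t-x_{t-1}\|^2$, and its total cost is compared with that of the best trajectory in hindsight.

Goel and Wierman [GW19] gave the first dimension-free guarantee for this problem. They proved that, for $m$-strongly convex costs, OBD is competitive when its balance parameter $\beta$ exceeds $4/m$, with ratio $3+O(1/m)$ for a suitable $\beta$. Goel, Lin, Sun and Wierman [GLSW19] then proved a lower bound of $\Omega(m^{-2/3})$ for OBD. They also showed that a different algorithm, Regularized OBD (R-OBD), has ratio $\frac12(1+\sqrt{1+4/m})$, and that no online algorithm does better.

The guarantee of R-OBD therefore cannot be improved on the class of all $m$-strongly convex costs. Two questions remain: *What is the competitive ratio of OBD itself? And how much convexity is needed to obtain the optimal ratio $m^{-1/2}$?*

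**Contributions of this paper.** First, in Section 3 we characterize the competitive ratio of OBD by one algebraic inequality (Theorem 1). It follows that OBD is competitive for every $\beta>0$, and that a suitable $\beta$ gives ratio at most
$$1+\min\Big\{\frac{5}{3m^{2/3}},\ \frac{7}{3m}\Big\}.$$
As $m\to0$ the best ratio is $(4/3+o(1))m^{-2/3}$. This closes the gap between [GW19] and [GLSW19] and identifies the leading constant.

Second, in Section 4 we drop convexity. We introduce Adaptive OBD, whose balance condition depends on its recent movement. It matches the leading term of the ratio of R-OBD for all costs with quadratic growth that are within a factor $\Lambda=o(m^{-1/4})$ of being quasiconvex (Theorem 2). For every $\Lambda$, its dimension-free ratio is optimal up to a constant among deterministic algorithms (Theorem 3). In particular, a deterministic dimension-free ratio of $O(m^{-1/2})$ is possible exactly when $\Lambda=O(m^{-1/4})$.

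Finally, Section 5 applies these results to nonlinear regression and to LQR control with non-convex state penalties.

**Related work.** SOCO originated in data center management [LWAT11]. OBD was introduced in [CGW18] for switching costs given by a norm.

For the squared norm, several papers replace strong convexity by quadratic growth. For *convex* costs with quadratic growth, [ZJLY21] proved a ratio of $1+2/\sqrt m$. He, Yang, Jiang and Zhang [HYJZ26] recently found the exact optimum for that class, which is $(1+o(1))m^{-1/2}$. For *quasiconvex* costs, Greedy OBD [GLSW19] has ratio $O(m^{-1/2})$, without a sharp constant. For *arbitrary* costs with quadratic growth, following the minimizers gives $1+4/m$ [ZJLY21], improving on [LGW20].

Theorem 2 obtains the sharp constant for quasiconvex costs, and Theorems 2 and 3 together fill in the range between the last two results. For $1\ll\Lambda\ll1/m$, the best bound we can extract from earlier work is $O(\sqrt{\Lambda/m})$, by running Greedy OBD on a quasiconvex upper bound for each cost. At $\Lambda=m^{-1/4}$ this is $O(m^{-5/8})$, whereas we obtain $O(m^{-1/2})$.

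We use several earlier ideas. The quadratic potential and the use of obtuse angles come from [GW19]. Pulling the iterate toward the minimizer, and forcing OBD to move sideways in a lower bound, come from [GLSW19]. The construction of the potential in Lemma 1 is the "required supply" of dissipativity theory [Wil72]. Rescaling by accumulated squared steps is in the spirit of AdaGrad [DHS11]. Theorem 3 uses an adversary that charges the learner's current position, as in metrical task systems [BLS92].

## 2 Smoothed Online Optimization

An instance consists of a point $x_0\in\mathbb R^d$ and costs $f_1,\dots,f_T:\mathbb R^d\to[0,\infty]$. Each $f_t$ attains a finite minimum at a point $v_t$. Infinite values encode constraints, and strongly convex costs are assumed lower semicontinuous. The learner chooses $x_t$ after seeing $f_t$ and pays
$$ALG=\sum_{t=1}^T \Big(f_t(x_t)+\tfrac12\|x_t-x_{t-1}\|^2\Big).$$
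Let $x_0^*=x_0,x_1^*,\dots,x_T^*$ be any offline trajectory and let $OPT$ be its cost. An algorithm is *$C$-competitive* on a class of costs if $ALG\le C\cdot OPT$ for all instances in the class and all offline trajectories. Its *competitive ratio* is the least such $C$.

Algorithms 1 and 2 below are unaffected by adding constants to the costs, and adding a nonnegative constant preserves $ALG\le C\cdot OPT$ when $C\ge1$. Unless stated otherwise, we therefore assume that $f_t(v_t)=0$.

**Notation.** All norms are Euclidean, $a_+=\max\{a,0\}$, and $\mathbf e_i$ is a standard basis vector. We write $H_t=f_t(x_t)$ and $M_t=\frac12\|x_t-x_{t-1}\|^2$, and use $H_t^*,M_t^*$ for the offline costs.

## 3 The Competitive Ratio of OBD

> **Algorithm 1: OBD with parameter $\beta>0$.** In round $t$:
> 1. Let $K^l=\{x: f_t(x)-f_t(v_t)\le l\}$.
> 2. Find $l\ge0$ with $\frac12\operatorname{dist}(x_{t-1},K^l)^2=\beta l$.
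> 3. Let $x_t$ be the projection of $x_{t-1}$ onto $K^l$.

For strongly convex $f_t$, the distance in step 2 is convex and nonincreasing in $l$. It is continuous at $l=0$, because the sets shrink to $v_t$. Hence the level exists and is unique. This is the formulation in [GLSW19]. It agrees with that of [GW19] when the minima are zero, and we treat the difference at the end of the section.

**Theorem 1.** *Let $m,\beta>0$ and $d\ge2$. OBD is $C$-competitive for $m$-strongly convex costs if and only if some $b\in(1,C)$ satisfies*
$$\big(C-1+\beta(b-1)\big)\Big(Cm-\frac{b^2}{C-b}\Big)\ \ge\ \max\Big\{C^2m,\ \big(C\sqrt m-b\sqrt\beta\big)^2\Big\}.\tag{1}$$
*The condition is also sufficient when $d=1$.*

**Corollary 1.**

*(a) OBD is competitive for every $\beta>0$.*

*(b) If $c=\min\{\frac53m^{-2/3},\frac7{3m}\}$ and $\beta=m(2+\frac32c)^2$, then OBD is $(1+c)$-competitive.*

*(c) For $d\ge2$, every $\beta$ gives ratio at least $\frac43m^{-2/3}$. A suitable $\beta$ gives $(\frac43+o(1))m^{-2/3}$ as $m\to0$.*

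The two terms in the maximum correspond to two hard inputs. In the first, a steep wall makes OBD move almost perpendicularly to the direction of the minimizer. In the second, a quadratic pulls OBD away from the offline point.

We begin with two lemmas. The first shows that nothing is lost by using a quadratic potential. The second describes the geometry of one step.

**Lemma 1.** *OBD is $C$-competitive if and only if there is $a\ge0$ such that, with $b=aC/(a+C)$,*
$$2f(x)+\|x-p\|^2+a\|u-x\|^2\le b\|u-p\|^2+2Cf(u)\tag{2}$$
*for all $p,u\in\mathbb R^d$ and all $m$-strongly convex $f$ with minimum zero. Here $x$ is the point to which OBD moves from $p$ on input $f$.*

*Proof.* Completing the square gives
$$\min_{u'}\ \big(a\|u'-p\|^2+C\|u-u'\|^2\big)=b\|u-p\|^2.\tag{3}$$
If (2) holds, the potential $\phi_t=\frac a2\|x_t^*-x_t\|^2$ therefore satisfies $H_t+M_t+\phi_t-\phi_{t-1}\le C(H_t^*+M_t^*)$. Summing over $t$ proves sufficiency.

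Conversely, suppose OBD is $C$-competitive. Call an instance together with an offline trajectory of finite cost a *history*. Its *surplus* is $2(C\cdot OPT-ALG)\ge0$. Let $a$ be the infimum of the surplus divided by $\|x_T^*-x_T\|^2$, over histories with $x_T^*\ne x_T$. Then every history has surplus at least $a\|x_T^*-x_T\|^2$.

OBD commutes with Euclidean isometries and with the dilations $f\mapsto \tau^2f(\cdot/\tau)$. These maps preserve $m$-strong convexity, and a dilation multiplies all costs by $\tau^2$. So for any $p,u'$ and $\epsilon>0$, some history ends with OBD at $p$, the offline player at $u'$, and surplus at most $(a+\epsilon)\|u'-p\|^2$. If $u'=p$, take the empty history.

Append one round with cost $f$ and offline point $u$. This gives
$$a\|u-x\|^2\le(a+\epsilon)\|u'-p\|^2+C\|u-u'\|^2+2Cf(u)-2f(x)-\|x-p\|^2 .$$
Let $\epsilon\to0$ and apply (3). ∎

**Lemma 2.** *In the setting of (2), put $z=(p-x)/\sqrt\beta$ and $y=u-x$. Then $2f(x)\le\|z\|^2$, and*

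*(i) $2f(u)\ge(\sqrt m\|y\|-\|z\|)_+^2$;*

*(ii) if $\langle y,z\rangle>0$, then $2f(u)\ge\|z+\sqrt m\,y\|^2$.*

*Proof.* The balanced level is $l=\|z\|^2/2$, which gives the first claim. If $v$ is the minimizer of $f$, then
$$\sqrt m\|y\|\le\sqrt m\|u-v\|+\sqrt m\|x-v\|\le\sqrt{2f(u)}+\|z\|,$$
which is (i).

For (ii) we may assume $f(u)<\infty$. Since $z\ne0$, we have $f(v)<l$, so Slater's condition holds for the projection. Thus there is $\mu\ge0$ such that $x$ minimizes $\frac12\|\cdot-p\|^2+\mu f$ over the domain of $f$, and $\mu(f(x)-l)=0$. If $\mu=0$, then $\langle p-x,u-x\rangle\le0$, contrary to assumption.

Hence $f(x)=l$, and $\nu z$ is a subgradient at $x$ for some $\nu>0$. By strong convexity, every $u'$ satisfies
$$2f(u')\ge\|z\|^2+2\nu\langle z,u'-x\rangle+m\|u'-x\|^2.\tag{4}$$
The right side is at least $(1-\nu^2/m)\|z\|^2$, so taking $u'=v$ shows that $\nu\ge\sqrt m$. Taking $u'=u$ now gives (ii). ∎

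*Proof of Theorem 1.* The map $a\mapsto b$ in Lemma 1 is a bijection from $[0,\infty)$ to $[0,C)$. Put
$$\delta=a-b=\frac{b^2}{C-b},\qquad k=\beta(b-1)-1,\qquad P=C+k,\qquad Q=Cm-\delta .$$
Since $u-p=y-\sqrt\beta z$, the right side of (2) minus the left side is at least
$$\Delta=k\|z\|^2-\delta\|y\|^2-2b\sqrt\beta\langle y,z\rangle+2Cf(u),$$
with equality when $2f(x)=\|z\|^2$. Define two quadratic forms on $\mathbb R^2$:
$$F_1(h,D)=kh^2-\delta D^2+C(\sqrt mD-h)^2=Ph^2-2C\sqrt m\,hD+QD^2,$$
$$F_2(h,D)=Ph^2+2(C\sqrt m-b\sqrt\beta)\,hD+QD^2 .$$

The left side of (1) is $PQ$. If $b\in(1,C)$ satisfies (1), then $P>0$ and both forms are positive semidefinite. Conversely, if both forms are positive semidefinite, then (1) holds. Moreover $F_1(\sqrt m,1)=km-\delta\ge0$, so $k\ge0$ and $b>1$. It therefore suffices to show that (2) holds for all $f,p,u$ if and only if both forms are positive semidefinite.

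Suppose first that they are.

**Case 1: $\langle y,z\rangle\le0$.** Let $h=\min\{\|z\|,\sqrt m\|y\|\}$. Since $k\ge0$, Lemma 2(i) gives $\Delta\ge F_1(h,\|y\|)\ge0$.

**Case 2: $\langle y,z\rangle>0$.** Lemma 2(ii) gives
$$\Delta\ge P\|z\|^2+2(C\sqrt m-b\sqrt\beta)\langle y,z\rangle+Q\|y\|^2=\sum_{i=1}^dF_2(z_i,y_i)\ge0 .$$

**Necessity.** Now assume (2). Fix $h>0$ and $D\in\mathbb R$, and let $u=D\mathbf e_1$.

For $K>0$ consider the wall
$$f(\omega)=\tfrac12\|\sqrt m\,\omega-h\mathbf e_1\|^2+K\langle \omega,\mathbf e_2\rangle_+ .$$
It is $m$-strongly convex with minimum zero. At the origin it has value $h^2/2$ and subgradient $g=-\sqrt m\,h\mathbf e_1+K\mathbf e_2$. Take $p=\sqrt\beta\,h\,g/\|g\|$. The origin is the projection of $p$ onto $\{f\le h^2/2\}$, and this level is balanced. Hence $x=0$ and $z=hg/\|g\|$. As $K\to\infty$ we have $\langle y,z\rangle\to0$, so $\Delta\to F_1(h,D)$. Thus $F_1(h,D)\ge0$.

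Next take $f(\omega)=\frac12\|\sqrt m\,\omega+h\mathbf e_1\|^2$ and $p=\sqrt\beta\,h\mathbf e_1$. Again $x=0$, and now $\Delta=F_2(h,D)$. Both forms are thus nonnegative when $h>0$, and hence everywhere by symmetry and continuity. ∎

*Proof of Corollary 1.* (a) Fix $b>1+1/\beta$, so that $k>0$. As $C\to\infty$, the left side of (1) is $C^2m+kCm-O(1)$, while the right side is eventually $C^2m$.

(b) For any $c>0$, take $C=1+c$, $b=4C/(3C+1)$ and $\beta=4C^2m/b^2=m(2+\frac32c)^2$. The right side of (1) is then $C^2m$. With $J=mc(1+\frac34c)$ we have $\beta(b-1)=J$ and $\delta=4Cm/(3J)$. So (1) reads $(c+J)(1-\frac4{3J})\ge1+c$, or equivalently
$$J(3J-7)\ge4c.\tag{5}$$
For $c=7/(3m)$ we have $J\ge7/3$ and $3J-7=21c/4$, so (5) holds. For $c=Km^{-2/3}$ and $\tau=m^{1/3}$,
$$\frac{J(3J-7)}c=\Big(\tau^2+\frac{3K}4\Big)\Big(3K\tau^2-7\tau+\frac{9K^2}4\Big).\tag{6}$$
When $K=5/3$ this is at least $\frac54(\frac{25}4-\frac{49}{20})>4$.

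(c) As $m\to0$, (6) tends to $27K^3/16$, which exceeds $4$ for every $K>4/3$. This proves the upper bound.

For the lower bound, assume (1) and put $\beta_0=4C^2m/b^2$. We claim that
$$(C+\beta_0(b-1))\,Q\ge C^2m .$$
If $\beta\le\beta_0$, this follows from $PQ\ge C^2m$. If $\beta>\beta_0$, then $b\sqrt\beta-C\sqrt m\ge b\sqrt\beta/2$, so $PQ\ge C^2m\beta/\beta_0$. Multiplying by $\beta_0/\beta$ gives the claim.

Since $0<Q\le Cm-b^2/C$, the claim implies $b^2\le\beta_0(b-1)Cm$. Therefore
$$C^3m^2\ge\frac{b^4}{4(b-1)}\ge\frac{64}{27},$$
where the middle expression is minimized at $b=4/3$. ∎

**Remark (positive minima).** As printed in [GW19], OBD balances against $f_t$ instead of $f_t-f_t(v_t)$, and stops if it reaches $v_t$. For all nonnegative $m$-strongly convex costs, that rule has ratio at most $1+\min\{3m^{-2/3},\frac{16}{3m}\}$ for a suitable $\beta$.

To see this, we verify (2) for nonnegative $f$. If the rule stops at $v$ with $2f(v)>\|z\|^2$, lower $f$ by a constant until equality holds. This only makes (2) harder to satisfy. Lemma 2(i) remains valid, and (4) with $\nu\ge0$ gives $2f(u)\ge\|z\|^2+m\|y\|^2$ in Case 2. Hence $PQ\ge\max\{C^2m,b^2\beta\}$ is sufficient. With $b,J$ as above and $\beta=C^2m/b^2$, this condition reads $J(3J-16)\ge16c$. It holds for $c=16/(3m)$, where $3J-16=12c$. It also holds for $c=3m^{-2/3}$, where $J(3J-16)/c=(\tau^2+\frac94)(9\tau^2-16\tau+\frac{81}4)>16$.

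## 4 Beyond Convex Costs

The argument in [GW19] uses only convexity of the level sets and quadratic growth around the minimizer. We now require the first property to hold only approximately.

**Definition 1.** A cost $f$ with minimizer $v$ has *$m$-quadratic growth* if $f(u)-f(v)\ge\frac m2\|u-v\|^2$ for all $u$. It is *$\Lambda$-quasiconvex*, for $\Lambda\ge1$, if
$$h\le f-f(v)\le\Lambda h$$
for some function $h$ whose sublevel sets are closed and convex.

Such costs may be discontinuous and may have many local minima. An $m$-strongly convex cost satisfies the definition with $\Lambda=1$.

Replacing $h$ by $\max\{h,\frac m2\|\cdot-v\|^2\}$, we assume that its sublevel sets are compact. The learner needs no side information to obtain $h$, since the supremum of all minorants of $f-f(v)$ with closed convex sublevel sets is a valid choice.

Because the level sets can jump, we first check that a balanced step still exists.

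**Lemma 3.** *Let $h$ be as above, let $c\in\mathbb R^d$, and let $\psi$ be an increasing bijection of $[0,\infty)$. There is a point $x$ such that, with $l=\psi(\|c-x\|)$,*
$$h(x)\le l,\qquad\text{and}\qquad \langle c-x,u-x\rangle\le0\ \text{ whenever } h(u)<l .$$

*Proof.* Let $K^j=\{h\le j\}$ and $l=\inf\{j\ge0:\psi(\operatorname{dist}(c,K^j))\le j\}$. The defining inequality holds for every $j>l$, so compactness gives $\operatorname{dist}(c,K^l)\le\psi^{-1}(l)$. If $l=0$, take $x=c$.

Otherwise let $K^-$ be the closure of $\bigcup_{j<l}K^j$. The defining inequality fails for $0\le j<l$, so $\operatorname{dist}(c,K^-)\ge\psi^{-1}(l)$. The compact convex sets $(1-\tau)K^-+\tau K^l$, for $\tau\in[0,1]$, lie between $K^-$ and $K^l$ and vary continuously in Hausdorff distance. One of them is at distance exactly $\psi^{-1}(l)$ from $c$. Let $x$ be the projection of $c$ onto it. ∎

> **Algorithm 2: Adaptive OBD with parameters $n\in\mathbb N$ and $\kappa>0$.** Set $\gamma=1/n$, and $s_j=r_j=0$ for $j\le0$. In round $t$:
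> 1. Let $c_t=(1-\gamma)x_{t-1}+\gamma v_t$.
> 2. Let $R_t=\big(\|r_{t-1}\|^2+\sum_{j=t-n}^{t-1}(\|s_j\|^2+\gamma\|r_j\|^2)\big)^{1/2}$.
> 3. Choose $x_t$ by Lemma 3, applied to $h_t$, $c_t$ and $\psi(\sigma)=\kappa\sigma(R_t+\sigma)$.
> 4. Set $s_t=c_t-x_t$ and $r_t=(1-\gamma)r_{t-1}+s_t$.

The vector $r_t$ records the net displacement caused by recent projections. When this displacement or the recent movement is large, the algorithm accepts a higher level set, which makes it harder to drag away from the offline point.

**Theorem 2.** *Let $0<m\le1$ and $\Lambda\ge1$. For $\Lambda$-quasiconvex costs with $m$-quadratic growth, Adaptive OBD with suitable $n,\kappa$ has competitive ratio at most*
$$\begin{cases}\big(1+O(\Lambda^{1/3}m^{1/12})\big)\,m^{-1/2}&\text{if }\Lambda\le m^{-1/4},\\[2pt] O(\Lambda^{2/3}m^{-1/3})&\text{if }m^{-1/4}\le\Lambda\le m^{-1},\\[2pt] O(m^{-1})&\text{if }\Lambda\ge m^{-1}.\end{cases}$$
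*The parameters depend only on $m$ and $\Lambda$, and the implied constants are absolute.*

All three regimes are tight.

**Theorem 3.** *If a deterministic algorithm is $C$-competitive on this class in every dimension, then*
$$C\ge\max\Big\{m^{-1/2},\ \tfrac1{32}\min\{\Lambda^{2/3}m^{-1/3},\,m^{-1}\}\Big\}.$$

The rest of this section proves the two theorems.

Fix an offline trajectory of finite cost and let $\lambda=1-\gamma$. For $0\le t\le T$ define $w_t=x_t^*-x_t-r_t$. Since $x_t=\lambda x_{t-1}+\gamma v_t-s_t$, we have
$$r_t=\lambda r_{t-1}+s_t,\qquad w_t=\lambda w_{t-1}+\xi_t,\qquad\text{where }\ \xi_t=\lambda(x_t^*-x_{t-1}^*)+\gamma(x_t^*-v_t).$$
Extend these sequences by zero to $t\le0$. For $t>T$, set $s_t=\xi_t=0$ and continue the two recursions. Unless limits are shown, sums of these sequences run over all integers. They converge because $r_t$ and $w_t$ eventually decay geometrically. Put
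$$S=\sum\|s_t\|^2,\qquad U=\gamma\sum\|r_t\|^2,\qquad \Xi=n\sum\|\xi_t\|^2,\qquad E=\sum_{t=1}^T\langle s_t,x_t^*-x_t\rangle .$$

By Cauchy–Schwarz and quadratic growth, $\|\xi_t\|^2\le2(1+\gamma^2/m)(M_t^*+H_t^*)$. Hence
$$\Xi\le2\Big(n+\frac1{nm}\Big)OPT.\tag{7}$$
Convexity of the squared norm gives
$$\|w_t\|^2\le\lambda\|w_{t-1}\|^2+n\|\xi_t\|^2,\qquad\text{and so}\qquad\gamma\sum\|w_t\|^2\le\Xi.\tag{8}$$
Let $\zeta_t=w_t-\lambda w_{t+1}$. Expanding the squares shows that $\sum\|\zeta_t\|^2=\sum\|\xi_t\|^2$. Expanding $\|r_t-s_t\|^2=\lambda^2\|r_{t-1}\|^2$ gives
$$2\langle s_t,r_t\rangle=\|s_t\|^2+\|r_t\|^2-\lambda^2\|r_{t-1}\|^2.\tag{9}$$

The next lemma bounds the projection steps in terms of $E$, which measures how much they point away from the offline player.

**Lemma 4.** *We have $S\le2E+\Xi/(2-\gamma)$ and $S+U\le4E+4\Xi$.*

*Proof.* Summing (9) gives $2\sum\langle s_t,r_t\rangle=S+(2-\gamma)U$. Summation by parts gives $\sum\langle s_t,w_t\rangle=\sum\langle r_t,\zeta_t\rangle\ge-\sqrt{U\Xi}$. Since $x_t^*-x_t=r_t+w_t$, we obtain
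$$S+(2-\gamma)U\le2E+2\sqrt{U\Xi}.$$
For the first claim use $2\sqrt{U\Xi}\le(2-\gamma)U+\Xi/(2-\gamma)$. For the second use $2\sqrt{U\Xi}\le U/2+2\Xi$ and $\gamma\le1$. ∎

The main step is to bound $E$. When the offline point is near the learner, on the scale set by $R_t$, its hitting cost pays for a step in the wrong direction. When it is far away, we show that the steps nearly cancel.

**Lemma 5.** *For every $\theta\in(0,1]$,*
$$E\le\frac{2}{\kappa\theta}\,OPT+13\,\theta\,\Xi .$$

*Proof.* Let $\rho_t=R_t+\|s_t\|$. The level chosen in round $t$ is $l_t=\kappa\|s_t\|\rho_t$, and both $\|r_{t-1}\|$ and $\|r_t\|$ are at most $\rho_t$. Call a round $t\in\{1,\dots,T\}$ *far* if $\rho_t<\theta\|w_t\|$.

If $t$ is not far, then $\|x_t^*-x_t\|\le2\rho_t/\theta$. If $h_t(x_t^*)<l_t$, Lemma 3 gives $\langle s_t,x_t^*-x_t\rangle\le0$. Otherwise $H_t^*\ge l_t$, and
$$\langle s_t,x_t^*-x_t\rangle\le\frac{2\|s_t\|\rho_t}{\theta}=\frac{2l_t}{\kappa\theta}\le\frac{2H_t^*}{\kappa\theta}.$$
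Thus any set of rounds that are not far contributes at most $2\,OPT/(\kappa\theta)$ to $E$.

Partition the integers into blocks of $n$ consecutive rounds. For a block $B$, put
$$W_B=\max_{t\in B}\|w_t\|,\qquad Z_B=\Big(n\sum_{t\in B}\|\zeta_t\|^2\Big)^{1/2} .$$
Suppose $B$ contains a far round, and let $i\le j$ be its first and last far rounds. We bound the contribution of the whole interval $[i,j]$. We have $\rho_i,\rho_j\le\theta W_B$. Since $j-i<n$, we also have
$$\sum_{t=i}^{j-1}\big(\|s_t\|^2+\gamma\|r_t\|^2\big)\le R_j^2 .$$
Summing (9) and using $1-\lambda^2\le2\gamma$ gives
$$2\sum_{t=i}^j\langle s_t,r_t\rangle\le\|s_j\|^2+\|r_j\|^2+2R_j^2\le3\rho_j^2\le3\theta^2W_B^2 .$$
Summation by parts and Cauchy–Schwarz give
$$\sum_{t=i}^j\langle s_t,w_t\rangle=\langle r_j,w_j\rangle-\lambda\langle r_{i-1},w_i\rangle+\sum_{t=i}^{j-1}\langle r_t,\zeta_t\rangle\le2\theta W_B^2+\theta W_BZ_B .$$
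So the interval contributes at most $\theta(4W_B^2+\frac12Z_B^2)$ to $E$.

It remains to sum over blocks. We have $\sum_BZ_B^2=\Xi$. Let $B'$ be the block preceding $B$. For each $t'\in B'$, iterating (8) gives
$$W_B^2\le\|w_{t'}\|^2+n\sum_{t\in B'\cup B}\|\xi_t\|^2.$$
Averaging over $t'$ and summing over $B$ yields $\sum_BW_B^2\le\gamma\sum\|w_t\|^2+2\Xi\le3\Xi$. The intervals therefore contribute at most $13\theta\Xi$ in total, and no round outside them is far. ∎

*Proof of Theorem 2.* The definition of $R_t$ gives $\sum_{t=1}^TR_t^2\le2n(S+U)$. Since $H_t\le\Lambda l_t$, Cauchy–Schwarz bounds the hitting cost:
$$\sum_{t=1}^TH_t\le\Lambda\kappa\sum_{t=1}^T\|s_t\|(R_t+\|s_t\|)\le3\Lambda\kappa\sqrt n\,(S+U).\tag{10}$$
For the movement, $x_t=x_t^*-w_t-r_t$ implies
$$x_t-x_{t-1}=-s_t+\gamma r_{t-1}-\xi_t+\gamma w_{t-1}+(x_t^*-x_{t-1}^*).$$
The triangle inequality in $\ell_2$, together with (8), gives
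$$\Big(2\sum_{t=1}^TM_t\Big)^{1/2}\le\sqrt S+\sqrt{\gamma U}+2\sqrt{\gamma\Xi}+\sqrt{2\,OPT}.\tag{11}$$

**Case 1: $\Lambda\le m^{-1/4}$.** Take
$$n=\lceil m^{-1/2}\rceil,\qquad\theta=\Lambda^{1/3}m^{1/12},\qquad\kappa=\frac{\theta}{\Lambda\sqrt n}.$$
Then $n^{-1/2}\le\theta\le1$ and $1/(\kappa\theta)=\theta m^{-1/4}\sqrt n\le\theta n$. By (7), $\Xi\le4n\,OPT$, so Lemma 5 gives $E\le54\theta n\,OPT$. Lemma 4 now yields
$$S\le(2n+2+108\theta n)\,OPT,\qquad S+U\le232\,n\,OPT .$$
By (10), the hitting cost is at most $3\theta(S+U)=O(\theta n)\,OPT$. The last three terms of (11) are $O(\sqrt{OPT})$, so the movement cost is at most $(n+O(\theta n+\sqrt n))\,OPT$. Since $1\le\sqrt n\le\theta n$ and $n\le m^{-1/2}+1$, we conclude that $ALG\le(1+O(\theta))m^{-1/2}\,OPT$.

**Case 2: $m^{-1/4}\le\Lambda\le m^{-1}$.** Put $\Gamma=\Lambda^{2/3}m^{-1/3}$ and take
$$n=\lceil(\Lambda m)^{-2/3}\rceil,\qquad\theta=1,\qquad\kappa=\frac1{\Lambda\sqrt n}.$$
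Then $n\le2(\Lambda m)^{-2/3}\le2\Gamma$, $\ 1/(nm)\le\Gamma$ and $1/\kappa\le\sqrt2\,\Gamma$. By (7) and Lemmas 4 and 5, each of $\Xi$, $E$, $S$ and $U$ is at most $O(\Gamma)\,OPT$. Now apply (10) and (11).

**Case 3: $\Lambda\ge m^{-1}$.** Take $n=1$ and any $\kappa$. Then $x_t=c_t=v_t$, so the hitting cost, $S$ and $U$ all vanish. The bound follows from (7) and (11). ∎

*Proof of Theorem 3.* By [GLSW19, Theorem 1], every online algorithm has ratio at least $\frac12(1+\sqrt{1+4/m})\ge m^{-1/2}$ on $m$-strongly convex costs. These costs belong to our class. For the second bound we may assume $\Lambda\le1/m$, since the class grows with $\Lambda$.

Let $k=(\Lambda m)^{-1/3}\ge1$ and $N=\lfloor2k\rfloor$, so that $N\ge2$ and $k\le N\le2k$. Work in the Euclidean affine space
$$\Big\{(p,q)\in\mathbb R^N\times\mathbb R^{\lceil\Lambda\rceil}:\ \textstyle\sum_ip_i=1\Big\},$$
starting at $x_0=(\mathbf e_1,0)$. In round $t$, choose $i$ such that the coordinate $p_i$ of $x_{t-1}$ is at least $1/N$. Let $v_t=(\mathbf e_{i'},0)$ for some $i'\ne i$, and define
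$$h_t(p,q)=\max\Big\{\frac m2\|(p,q)-v_t\|^2,\ \ Nm\,\mathbf 1[p_i>0]\Big\}.$$
Each nonempty sublevel set of $h_t$ is a closed ball or the intersection of a closed ball with a closed half-space. Let $f_t=\Lambda h_t$ on the open ball of radius $1/N$ about $x_{t-1}$, and $f_t=h_t$ elsewhere. Then $f_t(v_t)=0$, and $f_t$ is $\Lambda$-quasiconvex with $m$-quadratic growth.

If the learner leaves the open ball, it pays at least $1/(2N^2)\ge1/(8k^2)$ for movement. If it stays inside, then $p_i>0$ and its hitting cost is at least $\Lambda Nm\ge1/k^2$. Thus $ALG\ge T/(8k^2)$.

Now consider the $N\lceil\Lambda\rceil$ points $(\mathbf e_j,\mathbf e_{j'})$. Each is within distance $\sqrt3$ of $v_t$ and of $x_0$. So $h_t\le3m/2$ at these points when $j\ne i$, and $h_t=Nm$ when $j=i$. The points are at least $\sqrt2$ apart, so at most one lies in the open ball. The average of $f_t$ over them is therefore at most
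$$\frac{3m}2+m+\frac{\Lambda Nm}{N\lceil\Lambda\rceil}\le4m .$$
Moving to the best of these points and staying there costs at most $4mT+3/2$. Letting $T\to\infty$ gives $C\ge1/(32mk^2)=\Lambda^{2/3}m^{-1/3}/32$. ∎

## 5 Applications

We revisit the two applications in [GW19] and allow non-convex costs in each.

### 5.1 Smoothed Online Regression

Consider nonnegative convex losses with ridge weight $\lambda_1$ and smoothing weight $\lambda_2$. Dividing the objective by $\lambda_2$ gives $m=\lambda_1/\lambda_2$. Corollary 1 then improves the guarantee for OBD from $3+O(\lambda_2/\lambda_1)$ to $1+\frac53(\lambda_2/\lambda_1)^{2/3}$.

Theorem 2 also covers the nonlinear objective
$$\sum_{t=1}^T\Big(\frac12\|\varphi(X_t\theta_t)-y_t\|^2+\frac{\lambda_2}2\|\theta_t-\theta_{t-1}\|^2\Big) .$$
Here $\varphi$ acts coordinatewise and satisfies $\alpha|a-a'|\le|\varphi(a)-\varphi(a')|\le|a-a'|$ for some $\alpha>0$. The leaky ReLU is an example.

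**Corollary 2.** *Suppose that $X_t^\top X_t\succeq\mu I$ with $\mu>0$, and that $y_t=\varphi(X_tv_t)$ for some $v_t$. For fixed $\alpha$ and $\mu$, Adaptive OBD has ratio at most $(1+o(1))\sqrt{\lambda_2/(\alpha^2\mu)}$ as $\lambda_2\to\infty$.*

*Proof.* Divide by $\lambda_2$ and take $h_t(\theta)=\frac{\alpha^2}{2\lambda_2}\|X_t(\theta-v_t)\|^2$. Definition 1 holds with $\Lambda=\alpha^{-2}$ and $m=\alpha^2\mu/\lambda_2$. ∎

### 5.2 LQR Control with State Penalties

Consider the dynamics $x_t=x_{t-1}+Bu_t+w_t$, with $B$ invertible, and the cost
$$\sum_{t=1}^T\Big(\frac12x_t^\top Q_tx_t+\frac12u_t^\top Ru_t+\sum_{i=1}^k\pi_{t,i}(x_t)\Big).$$
Assume $Q_t\succeq\mu I$ with $\mu>0$, and $R\succ0$. The controller sees $w_t$ and the current cost before choosing $u_t$. Each penalty $\pi_{t,i}$ is nonnegative, vanishes at the origin, and has closed convex sublevel sets. For example, it may be a fixed fine for leaving a closed convex safe set that contains the origin.

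**Corollary 3.** *Let $m=\mu\,\sigma_{\min}(BR^{-1/2})^2$. If $k+1\le m^{-1/4}$, Adaptive OBD gives a controller with ratio at most $(1+O((k+1)^{1/3}m^{1/12}))\,m^{-1/2}$, regardless of the size of the penalties.*

*Proof.* We use the change of variables from [GW19]. Put
$$G=BR^{-1/2},\qquad z_t=R^{1/2}\sum_{j\le t}u_j,\qquad v_t=-G^{-1}\Big(x_0+\sum_{j\le t}w_j\Big).$$
Then $x_t=G(z_t-v_t)$, and the control cost is $\frac12\|z_t-z_{t-1}\|^2$. As a function of $z_t$, the state cost has $m$-quadratic growth. It is a sum of $k+1$ nonnegative functions that vanish at $v_t$ and have closed convex sublevel sets. Taking $h_t$ to be their maximum shows that it is $(k+1)$-quasiconvex. ∎

## 6 Concluding Remarks

We determined the competitive ratio of OBD for strongly convex costs. We also showed that an adaptive balance condition attains the optimal leading term $m^{-1/2}$ on a much larger class, and found the optimal order of the deterministic dimension-free ratio for every $\Lambda$ when $m\le1$.

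Two problems remain open. First, the proof of Theorem 3 uses an adaptive adversary, and we do not know whether randomization improves the term $\Lambda^{2/3}m^{-1/3}$. Second, Theorem 2 identifies only the leading term for quasiconvex costs. The exact optimal ratio for each fixed $m$, which is known for convex costs, is still to be found.
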